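# Almost everywhere convergence of hybrid algorithms of nonexpansive semigroups for mixed equilibrium problems and variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Wang proved norm convergence of an implicit and an explicit hybrid algorithm for a strongly monotone variational inequality over the common solutions of a mixed equilibrium problem and a nonexpansive semigroup. We study both algorithms in $L^2(\mu;E)$. We assume that the semigroup is dominated pointwise by a Markov semigroup and that the other data satisfy the usual inequalities pointwise. A one-point measure space gives back the abstract Hilbert setting. We prove that the implicit algorithm converges almost everywhere along every admissible sequence of parameters. For bounded data and vanishing steps, the explicit algorithm converges almost everywhere under a doubling condition on the ratio of step size to averaging time. When this ratio is nonincreasing, the condition is also necessary for convergence on all such problems. A quantitative form of the condition covers unbounded data. For bounded data, the explicit algorithm requires only that the pointwise modulus of monotonicity have a uniformly positive time average, so the operator need not be monotone.

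**Keywords:** mixed equilibrium problem; variational inequality; nonexpansive semigroup; hybrid steepest descent; pointwise ergodic theorem

## 1 Introduction

Let $H$ be a real Hilbert space. Given $\Theta:H\times H\to\mathbb R$ and $\varphi:H\to\mathbb R$, the mixed equilibrium problem asks for $x$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)\ge0,\qquad\forall y\in H.$$
We write $\Omega$ for its solution set and $J=J_r$ for its resolvent, so that $\operatorname{Fix}J=\Omega$.

A nonexpansive semigroup is a family $\mathcal S=\{S(s):s\ge0\}$ of nonexpansive self-maps of $H$ with continuous orbits, $S(0)=I$ and $S(s+t)=S(s)S(t)$. Put
$$\sigma_tx=\frac1t\int_0^tS(s)x\,ds,\qquad \Gamma=\Omega\cap\operatorname{Fix}\mathcal S .$$
For $F:H\to H$ we seek $x^*\in\Gamma$ such that
$$\langle Fx^*,u-x^*\rangle\ge0,\qquad\forall u\in\Gamma.\tag{1.1}$$

Building on Yamada [2], Ceng and Yao [3] and Yang *et al.* [4], Jiang and Wang [1] considered the implicit scheme
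$$x_n=\sigma_{\gamma_n}(I-\lambda_nF)Jx_n\tag{1.2}$$
and the explicit scheme
$$y_n=x_n-\lambda_nFx_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_n\sigma_{t_n}Jy_n .\tag{1.3}$$
They take $F$ strongly monotone and Lipschitz, and $J$ firmly nonexpansive. They show that (1.2) converges in norm to $x^*$ as $\lambda_n\to0$ and $\gamma_n\to\infty$. For (1.3) they assume that the steps are small, $\sum\lambda_n=\infty$, $t_n\to\infty$, $t_{n+1}/t_n\to1$, and that $\alpha_n$ stays away from $0$ and $1$. Norm convergence of $x_n$ and $y_n$ to $x^*$ is then equivalent to $\lambda_nFx_n\to0$.

These theorems descend from those of Browder [5], Wittmann [6] and Shimizu and Takahashi [7]. Related work treats fixed averaging times [8], general sequences of mappings [9] and quantitative versions [10]. Strong monotonicity has been relaxed to paramonotonicity in finite dimensions [11] and, for other schemes, to convexity of an objective under an Attouch–Czarnecki condition [12]. All these results concern norm or weak convergence, with $F$ at least monotone.

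When $H$ is an $L^2$ space, they are nonlinear counterparts of the mean ergodic theorem, and one can ask for the pointwise theorem. This does not follow by analogy: Krengel [13] showed that Cesàro means of nonlinear order preserving contractions can diverge pointwise. The closest positive result we know is Wittmann's [14]. It concerns the sums $S_{n+1}f=f+TS_nf$ for certain order preserving operators on scalar functions. For positively homogeneous $T$, the normalized sums are Halpern iterates. We know of no pointwise theorem for (1.2) or (1.3).

This paper proves such theorems under the pointwise hypotheses (A1)–(A3) below, which involve neither order preservation nor homogeneity.

* For strongly monotone $F$, scheme (1.2) converges almost everywhere (Theorem 3.1).
* For bounded data and vanishing steps, scheme (1.3) converges almost everywhere under a doubling condition on $\lambda_n/t_n$. Here $F$ need only be strongly monotone on time average, which also gives a new norm convergence theorem. Unbounded data are covered for strongly monotone $F$ under a quantitative doubling condition (Theorem 3.2).
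* If $\lambda_n/t_n$ is nonincreasing, the doubling condition is necessary (Theorem 3.3). In particular, some parameters allowed in [1] give divergence almost everywhere.

We borrow three ideas: comparison with Browder's approximants [15], the combination of coboundaries with a maximal inequality [16, 17], and the sweeping mechanism for moving averages [18]. The main new step is Lemma 2.4, which turns the variational inequality (1.1), an integrated statement, into a pointwise estimate.

## 2 Preliminaries

Let $(X,\mu)$ be a probability space, $E$ a real Hilbert space and $H=L^2(\mu;E)$. We write $|x|$ and $x\cdot y$ for the pointwise norm and inner product, and $\|x\|_\infty$ for the essential supremum of $|x|$. Inequalities between functions hold almost everywhere (a.e.). The letter $C$ denotes constants that may change from line to line.

Let $(P_s)_{s\ge0}$ be a Markov semigroup: a strongly continuous semigroup of positive linear operators on $L^1(\mu)$ with $P_s1=1$ and $\int P_sf=\int f$. Put
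$$P_\nu=\int P_s\,d\nu(s),\qquad A_t=\frac1t\int_0^tP_s\,ds,\qquad h^*=\max\Big\{h,\sup_{t\in\mathbb Q,\,t>0}A_th\Big\}\quad(h\ge0).$$
We use two standard facts [16, 17].

* If $f\le P_sf$ for all $s$, then $f$ is invariant. The invariant functions are those measurable for a sub-$\sigma$-algebra, and $P_s(fg)=fP_sg$ for invariant $f$ and bounded $g$.
* The Dunford–Schwartz maximal inequality holds:
$$\mu\{h^*>c\}\le C\|h\|_1/c,\qquad 0\le h\in L^1,\ c>0.\tag{2.1}$$

Throughout, we assume that $\Gamma\ne\emptyset$ and that, for all $x,y\in H$ and $s\ge0$:

**(A1)** $|S(s)x-S(s)y|^2\le P_s|x-y|^2$.

**(A2)** $|Jx-Jy|^2\le(Jx-Jy)\cdot(x-y)$.

**(A3)** $|Fx-Fy|\le\kappa|x-y|$ and $(Fx-Fy)\cdot(x-y)\ge m|x-y|^2$, where $m\in L^\infty(\mu)$ satisfies $A_Lm\ge\eta$ for some constants $L,\eta>0$.

We say that the *modulus is constant* if $m\equiv\eta$. We say that the *data are bounded* if there is $p\in\Gamma$ with $\|Fp\|_\infty<\infty$ and, in the case of (1.3), $\|x_0-p\|_\infty<\infty$.

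**Examples.**

(a) If $X$ is one point, then $H=E$, the data are bounded, and (A1)–(A3) are the hypotheses on $\mathcal S$, $J$ and $F$ used in [1].

(b) Let $\vartheta_s$ be a measure preserving flow and $\phi(s,\omega,\cdot)$ a cocycle of nonexpansive maps of $E$. Suppose that
$$(S(s)x)(\omega)=\phi\big(s,\vartheta_{-s}\omega,x(\vartheta_{-s}\omega)\big)$$
has continuous orbits in $H$. Then (A1) holds with $P_sf=f\circ\vartheta_{-s}$, and $\operatorname{Fix}\mathcal S$ consists of the stationary solutions.

(c) Consider the system $\partial_su=\Delta u-g(u)$ on a torus, with $g:\mathbb R^d\to\mathbb R^d$ monotone and Lipschitz. It satisfies (A1) with the heat semigroup, since $|u-u'|^2$ is a subsolution of the heat equation for any two solutions $u,u'$.

(d) Condition (A2) holds whenever the resolvent acts pointwise by firmly nonexpansive maps of $E$.

(e) For translations on $\mathbb R/\mathbb Z$, the operator $Fx=(1+2\cos2\pi\omega)x-f$ satisfies (A3) with $L=\eta=1$. It is not monotone.

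**Lemma 2.1** [5]. *Let $T:H\to H$ be nonexpansive with a fixed point, and let $v\in H$. The solutions of $u_\tau=\tau v+(1-\tau)Tu_\tau$ converge in norm, as $\tau\downarrow0$, to the projection of $v$ onto $\operatorname{Fix}T$.*

**Lemma 2.2.** *Problem (1.1) has a unique solution $x^*$, and $\|x^*-p\|_\infty\le\|Fp\|_\infty/\eta$ for every $p\in\Gamma$.*

*Proof.* For $x,y\in\Gamma$, the function $f=|x-y|^2$ is invariant by (A1). Hence
$$\int mf=\int A_L(mf)=\int fA_Lm\ge\eta\int f.$$
So $F$ is Lipschitz and strongly monotone on the closed convex set $\Gamma$, which gives existence and uniqueness.

Let $f=|x^*-p|^2$ and $B=\{\eta\sqrt f>\|Fp\|_\infty\}$. Let $w$ equal $p$ on $B$ and $x^*$ elsewhere. Both $|w-p|^2$ and $|w-x^*|^2$ are invariant. By (A1) and (A2), $S(s)w$ and $Jw$ therefore equal $p$ on $B$ and $x^*$ elsewhere. Thus $w\in\Gamma$, and (1.1) gives
$$0\ge\int_BFx^*\cdot(x^*-p)\ge\int_B\big(\eta f-\|Fp\|_\infty\sqrt f\big).$$
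Hence $\mu(B)=0$. □

For bounded data, it follows that $Fx^*$ is bounded, as is $x_0-x^*$ in (1.3). Translations preserve (A1)–(A3), so we may then assume $x^*=0$. Put
$$D_t(z)=\frac1t\int_0^t|S(s)z-z|^2ds .$$

**Lemma 2.3.** *For each $\underline t>0$ there are a constant $C$ and a probability measure $\nu$ such that $D_L(z)\le CP_\nu D_t(z)$ for all $z\in H$ and $t\ge\underline t$.*

*Proof.* By (A1),
$$|S(u)z-z|^2\le2P_u|S(s)z-z|^2+2|S(u+s)z-z|^2.$$
For $u\le t/2$, averaging over $s\in[0,t/2]$ gives $|S(u)z-z|^2\le4(I+P_u)D_t(z)$. With $N=\lceil2L/\underline t\rceil$ and $u\le L$ we obtain
$$|S(u)z-z|^2\le N\sum_{i<N}P_{iu/N}|S(u/N)z-z|^2\le4N\sum_{i<N}\big(P_{iu/N}+P_{(i+1)u/N}\big)D_t(z).$$
Now average over $u\in[0,L]$. □

An *averaging procedure* assigns to each bounded sequence $q=(q_k)$ in $L^\infty(\mu)$ the functions
$$W_n[q]=\sum_kP_{\nu_{k,n}}q_k,$$
where, for each $n$, the $\nu_{k,n}$ are finitely many positive measures of total mass at most one. We call $q$ *null* if $\|W_n[q]\|_\infty\to0$.

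Null sequences form a vector space that is stable under each $P_\nu$. A nonnegative sequence dominated by a null sequence is null. If $q\ge0$ is null, so is $\sqrt q$, because $\sqrt q\le\delta+q/\delta$ for every $\delta>0$. We call the procedure *admissible* if $((I-A_L)g_k)$ is null for every bounded sequence $(g_k)$.

**Lemma 2.4.** *Suppose that $x^*=0$ and that $b=F0$ is bounded. Put $G(z)=\eta|z|^2-Fz\cdot z$. Fix an admissible procedure. Let $\|z_k\|_\infty\le R$, and suppose that $(|z_k-Jz_k|^2)$ and $(D_L(z_k))$ are null. Then for each $\varepsilon>0$ there are a function $h$ and a null sequence $q$ such that*
$$G(z_k)\le h+q_k,\qquad0\le h\le(R+\|b\|_\infty)\|b\|_\infty,\qquad\int h\le\varepsilon .$$

*Proof.* Write $A=A_L$ and $f_k=|z_k|^2$. By (A3),
$$G(z_k)\le(\eta-m)f_k-b\cdot z_k .$$
We estimate the two terms separately.

*The first term.* From $f_k\le|S(s)z_k|^2+2R|S(s)z_k-z_k|$ and (A1) we get
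$$f_k-Af_k\le2R\sqrt{D_L(z_k)}.$$
The function $v_k=A(f_k^2)-2f_kAf_k+f_k^2$ is nonnegative, and
$$v_k=-(I-A)(f_k^2)+2f_k(f_k-Af_k)\le-(I-A)(f_k^2)+4R^3\sqrt{D_L(z_k)} .$$
So $(v_k)$ is null. For every rational $c$, the Cauchy–Schwarz inequality gives
$$|A(mf_k)-cAm|^2\le\|m\|_\infty^2\big(A(f_k^2)-2cAf_k+c^2\big).$$
Outside one set of measure zero this holds for all real $c$, so we may take $c=f_k(\omega)$. Using $Am\ge\eta$, we find
$$(\eta-m)f_k\le f_kAm-mf_k\le-(I-A)(mf_k)+\|m\|_\infty\sqrt{v_k}.$$
The right side is null.

*The second term.* Let $T=(J+\sigma_L)/2$. A fixed point $x$ of $T$ is an average of $Jx$ and the points $S(s)x$, $s\le L$, all of norm at most $\|x\|$. By strict convexity they all equal $x$. Hence $\operatorname{Fix}T=\Gamma$. Moreover,
$$|Tx-Ty|^2\le\tfrac12(I+A)|x-y|^2.\tag{2.2}$$

Let $u=-\tau b+(1-\tau)Tu$. The contraction defining $u$ preserves the closed set $\{x:\|x\|_\infty\le\|b\|_\infty\}$, so $\|u\|_\infty\le\|b\|_\infty$. By (1.1), the projection of $-b$ onto $\Gamma$ is $0$. By Lemma 2.1, we can fix $\tau$ so that $h=(R+\|b\|_\infty)|u|$ has integral at most $\varepsilon$.

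Put $w_k=z_k-u$. By (2.2),
$$\big((I-T)z_k-(I-T)u\big)\cdot w_k\ge\tfrac12\big(|w_k|^2-|Tz_k-Tu|^2\big)\ge\tfrac14(I-A)|w_k|^2 .$$
Since $(I-T)u=-\frac{\tau}{1-\tau}(b+u)$, it follows that
$$-b\cdot z_k\le h-(b+u)\cdot w_k\le h+\frac{1-\tau}{\tau}\Big(|z_k-Tz_k||w_k|-\tfrac14(I-A)|w_k|^2\Big).$$
The sequence in parentheses is null, because $(w_k)$ is uniformly bounded and $2|z_k-Tz_k|\le|z_k-Jz_k|+\sqrt{D_L(z_k)}$. □

Next let $0<a\le1/2$, $\alpha_i\in[a,1]$ and $t_i>0$. Define the commuting Markov operators
$$M_i=(1-\alpha_i)I+\alpha_iA_{t_i},\qquad K_{k,n}=M_k\cdots M_{n-1},\qquad K_{n,n}=I.$$
Then $K_{k,n}=P_\nu$, where $\nu$ is the law of
$$Z_{k,n}=\sum_{i=k}^{n-1}B_iU_it_i.$$
Here all variables are independent, $B_i$ is Bernoulli with mean $\alpha_i$, and $U_i$ is uniform on $[0,1]$.

**Lemma 2.5.**

(i) *For $c,\delta>0$ there is $N=N(a,c,\delta)$ such that*
$$\|K_{k,n}(I-A_t)g\|_\infty\le\delta\|g\|_\infty$$
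*whenever $n\ge k+N$, $t\le ct_k$, and $t_i\ge t_k/2$ for $k\le i<k+N$.*

(ii) *Suppose that $|\log(t_{i+1}/t_i)|\le a/10$ for all $i$. Let $w_k\ge0$ satisfy $w_k/t_k\le C_0w_l/t_l$ for $k\le l<n$. Then, for $0\le h\in L^1$,*
$$\sum_{k<n}w_kK_{k,n}h\le C(a)C_0\Big(\sum_{k<n}w_k\Big)h^* .$$

*Proof.* (i) It suffices to take $n=k+N$. Condition on the $B_i$, and suppose that $j\ge2$ of them equal one. Then $Z_{k,n}$ has a log-concave, hence unimodal, density. By Fourier inversion and $|\sin v/v|\le(1+v^2/3)^{-1/2}$, this density is at most
$$\frac1{2\pi}\int_{\mathbb R}(1+t_k^2v^2/48)^{-j/2}dv=\frac{c_j}{t_k},\qquad c_j\to0 .$$
Its $L^1$ distance from a translate by $s\le ct_k$ is therefore at most $2cc_j$. Since $\alpha_i\ge a$, we have $j\to\infty$ in probability as $N\to\infty$, uniformly in the parameters. This proves (i).

(ii) Fix $l<n$ and put
$$T_l=\sum_{k=l}^{n-1}t_k,\qquad\Sigma=\sum_{k=l}^{n-1}t_kK_{k,n}h,\qquad\Sigma'=\sum_{k=l}^{n-1}t_kK_{k+1,n}A_{t_k}h .$$
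Expanding $M_k$ gives $\Sigma\le(1-a)e^{a/10}\Sigma+T_lh+\Sigma'$. Hence $\Sigma\le C(a)(T_lh+\Sigma')$. Furthermore,
$$\Sigma'=\int_0^{T_l}\psi(s)P_sh\,ds,\qquad\psi(s)=\sum_{k=l}^{n-1}\Pr\{Z_{k+1,n}\le s\le Z_{k+1,n}+t_k\}.$$

Suppose that the $k$th event occurs and $k\ge l+2$. With conditional probability at least $(a/2)^3$, we have $B_iU_i\ge1/2$ for $i=k,k-1,k-2$. In that case $Z_{k+1,n}\le s<Z_{k-2,n}$. By monotonicity in $k$, these last inequalities hold for at most three indices. Thus $\psi\le2+3(2/a)^3$, and
$$\Sigma\le C(a)T_lh^*.$$

Finally, let $\bar c_k=\max_{i\le k}w_i/t_i$ and $\bar c_{-1}=0$. Multiply the last inequality by $\bar c_l-\bar c_{l-1}\ge0$, sum over $l$, and use $w_k\le\bar c_kt_k\le C_0w_k$. □

We will pass to unbounded data by truncation. Suppose that the modulus is constant and $0<\theta<2\eta$. By (A3) and Young's inequality, for all sufficiently small $\lambda$ and all $x,x',g\in H$,
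$$\big|(x-\lambda Fx)-(x'-\lambda(Fx'-g))\big|^2\le(1-\theta\lambda)|x-x'|^2+C\lambda|g|^2 .\tag{2.3}$$
Fix $p\in\Gamma$ and put
$$g_j=1_{\{|Fp|>j\}}Fp,\qquad F_j=F-g_j.\tag{2.4}$$
Each $F_j$ satisfies (A3), and $F_jp$ is bounded. The corresponding solutions of (1.1) satisfy $\|x_j^*-x^*\|\le\|g_j\|/\eta\to0$.

## 3 Main results

We begin with the implicit algorithm.

**Theorem 3.1.** *Assume (A1)–(A3) with constant modulus and $\Gamma\neq\emptyset$. Let $0<\lambda_n<\eta/\kappa^2$, $\lambda_n\to0$ and $\inf\gamma_n>0$. Then (1.2) defines a unique sequence, and $x_n\to x^*$ in norm and almost everywhere.*

*Proof.* The map in (1.2) is a strict contraction of $H$, so $x_n$ is well defined. We may discard finitely many terms. In Steps 1 and 2 we assume that the data are bounded and $x^*=0$.

**Step 1. The residuals are null.** Apply (2.3) with $x'=0$ and $g=F0$. It shows that the contraction preserves a set $\{\|x\|_\infty\le R\}$ with $R$ independent of $n$. Hence $\|x_n\|_\infty\le R$. Put
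$$z_n=Jx_n,\qquad y_n=z_n-\lambda_nFz_n,\qquad r_n=1-2\eta\lambda_n\ge\tfrac12,$$
$$e_n=|x_n-z_n|^2,\qquad V_n=\frac1{\gamma_n}\int_0^{\gamma_n}|S(s)y_n-x_n|^2ds .$$
Consider the averaging procedure
$$W_n[q]=(1-r_n)\sum_{k\ge0}r_n^kA_{\gamma_n}^{k+1}q_n .$$
Apply Lemma 2.5 with $\alpha_i=1$ and $t_i=\gamma_n$. Since $r_n\to1$, part (i) shows that this procedure is admissible and that $((I-A_{\gamma_n})e_n)$ is null. Part (ii) gives $W_n[h]\le Ch^*$ for $0\le h\in L^1$.

Since $x_n=\sigma_{\gamma_n}y_n$, conditions (A1) and (A2) give
$$|x_n|^2\le A_{\gamma_n}|y_n|^2-V_n,\qquad|y_n|^2\le r_n(|x_n|^2-e_n)+2\lambda_n\big(G(z_n)+C\lambda_n\big).$$
Combine these and apply the positive operator $(I-r_nA_{\gamma_n})^{-1}$. With $d_n=\frac12A_{\gamma_n}e_n+V_n$ we obtain
$$|x_n|^2+\sum_{k\ge0}r_n^kA_{\gamma_n}^kd_n\le\eta^{-1}W_n\big[(G(z_k)+C\lambda_k)_k\big].\tag{3.1}$$
The right side is uniformly bounded, so $W_n[d]\le C(1-r_n)$. Thus $(V_n)$ and $(e_n)$ are null, and so is $(|x_n-y_n|^2)$.

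**Step 2. Convergence for bounded data.** We have
$$D_{\gamma_n}(y_n)\le2V_n+2|x_n-y_n|^2,\qquad|y_n-Jy_n|\le C\lambda_n+|x_n-y_n|.$$
By Lemma 2.3, the sequence $(y_n)$ satisfies the hypotheses of Lemma 2.4. Also $|G(z_n)-G(y_n)|\le C\lambda_n$. So (3.1) yields
$$|x_n|^2\le\eta^{-1}W_n[h]+o(1),\qquad\int h\le\varepsilon,$$
where $o(1)$ is uniform on $X$. Integration gives norm convergence. Moreover, $\limsup_n|x_n|^2\le Ch^*$. Letting $\varepsilon\to0$ and using (2.1) gives convergence a.e.

**Step 3. General data.** Let $x_n^j$ solve (1.2) with the operator $F_j$ from (2.4). By (2.3) with $\theta=\eta$,
$$|x_n-x_n^j|^2\le A_{\gamma_n}\big((1-\eta\lambda_n)|x_n-x_n^j|^2+C\lambda_n|g_j|^2\big).$$
Integration gives $\|x_n-x_n^j\|\le C\|g_j\|$, and norm convergence follows. Iteration and Lemma 2.5(ii) give $|x_n-x_n^j|^2\le C(|g_j|^2)^*$. By Step 2,
$$\limsup_n|x_n-x^*|\le C\sqrt{(|g_j|^2)^*}+|x_j^*-x^*| .$$
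The right side tends to zero in measure as $j\to\infty$. □

We turn to the explicit algorithm. Its parameters will satisfy:

**(C1)** $\lambda_n>0$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$.

**(C2)** $\inf t_n>0$ and $t_{n+1}/t_n\to1$.

**(C3)** $\alpha_n\in[0,1]$ and $0<\liminf\alpha_n\le\limsup\alpha_n<1$.

Put $\Lambda_n=\sum_{i<n}\lambda_i$ and $\rho_n=\lambda_n/t_n$. The doubling condition is
$$\sup\{\rho_k/\rho_n:\ k\le n,\ \Lambda_n-\Lambda_k\le1\}<\infty .\tag{D}$$
Its quantitative form, for $\theta>0$, is
$$\rho_k\le Ce^{\theta(\Lambda_n-\Lambda_k)}\rho_n\qquad\text{for all }k\le n.\tag{D$_\theta$}$$
Condition (D) holds if and only if (D$_\theta$) holds for some $\theta$. Indeed, for large $k$ the interval $[k,n)$ splits into at most $2(\Lambda_n-\Lambda_k)+1$ pieces on each of which the steps sum to at most one.

**Theorem 3.2.** *Assume (A1)–(A3), $\Gamma\ne\emptyset$ and (C1)–(C3). Let $x_n,y_n$ be generated by (1.3).*

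(a) *If the data are bounded, then $x_n,y_n\to x^*$ in norm. If also (D) holds, they converge almost everywhere.*

(b) *If the modulus is constant, then $x_n,y_n\to x^*$ in norm for arbitrary data. If also (D$_\theta$) holds for some $\theta\in(0,2\eta)$, they converge almost everywhere.*

*Proof.* Since $|y_n-x_n|\le\lambda_n(|Fx^*|+\kappa|x_n-x^*|)$, it suffices to treat $x_n$. After discarding finitely many steps, we may assume that
$$a\le\alpha_n\le1-a,\qquad|\log(t_{n+1}/t_n)|\le a/10,$$
and that all $\lambda_n$ are as small as needed. In Steps 1–3 the data are bounded and $x^*=0$. Put
$$z_k=Jy_k,\qquad e_k=|y_k-z_k|^2,$$
$$V_k=\frac1{t_k}\int_0^{t_k}|S(s)z_k-y_k|^2ds,\qquad d_k=A_{t_k}e_k+V_k .$$
The point $x_{k+1}$ is the mean of $(1-\alpha_k)y_k+\alpha_kS(s)z_k$ over $[0,t_k]$, and $|z_k|^2\le|y_k|^2-e_k$. Jensen's inequality and (A1) therefore give
$$|x_{k+1}|^2\le M_k|y_k|^2-a^2d_k.\tag{3.2}$$

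**Step 1. The iterates are uniformly bounded.** Put $m'=2m-\eta$ and $\beta=\|m'\|_\infty$. Then $A_Lm'\ge\eta$. By (A3) and Young's inequality,
$$|y_k|^2\le(1-\lambda_km')|x_k|^2+C_0\lambda_k,\qquad1-\lambda_km'\ge0 .$$
Consider a block $[l,n)$ with $\Delta=\Lambda_n-\Lambda_l\in[\delta,2\delta]$, where $\delta\le1$. Let $c=\max\{1,\|x_l\|_\infty^2\}$, and define
$$u_l=c,\qquad u_{k+1}=M_k\big((1-\lambda_km')u_k+C_0\lambda_k\big).$$
For $l\le k\le n$ we have $|x_k|^2\le u_k\le(c+C_0\Delta)e^{\beta\Delta}$ and
$$u_k-c=\sum_{i=l}^{k-1}\lambda_iK_{i,k}(C_0-m'u_i).$$
Hence $\|u_k-c\|_\infty\le C_1c\Delta$, with $C_1$ independent of $\delta$ and of the block. Substituting this bound into the same identity gives
$$u_n\le c-c\sum_{k=l}^{n-1}\lambda_kK_{k,n}m'+C_0\Delta+\beta C_1c\Delta^2 .$$

Fix $\delta$ with $2\beta C_1\delta\le\eta/4$ and $\eta\delta\le1$. By Lemma 2.5(i) and (C2), there is $N$ such that $K_{k,n}m'\ge3\eta/4$ for all large $k$ and all $n\ge k+N$. The last $N$ steps of the block have sum tending to zero as $l\to\infty$. So, for large $l$, the sum in the last display is at least $\eta\Delta/2$, and
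$$u_n\le(1-\eta\Delta/4)c+C_0\Delta\le\max\{c,4C_0/\eta\}.$$
Using consecutive blocks, we conclude that $\sup_k\|x_k\|_\infty<\infty$.

**Step 2. The residuals are null.** Put
$$\pi_{k,n}=\prod_{i=k}^{n-1}(1-2\eta\lambda_i),\qquad w_{k,n}=2\eta\lambda_k\pi_{k+1,n},\qquad W_n[q]=\sum_{k<n}w_{k,n}K_{k,n}q_k .$$
The weights sum to at most one. For fixed $N$, the first $N$ and last $N$ weights tend to zero as $n\to\infty$. By Lemma 2.5(i) and (C2), the sequence $((I-A_{s_k})g_k)$ is therefore null whenever $(g_k)$ is bounded and $s_k=O(t_k)$. The same holds with $K_{k+1,n}$ in place of $K_{k,n}$. In particular, the procedure is admissible.

Insert
$$|y_k|^2\le(1-2\eta\lambda_k)|x_k|^2+2\lambda_k\big(G(x_k)+C\lambda_k\big)$$
into (3.2) and iterate. This gives
$$|x_n|^2+a^2\sum_{k<n}\pi_{k+1,n}K_{k+1,n}d_k\le C\pi_{0,n}+\eta^{-1}W_n\big[(G(x_k)+C\lambda_k)_k\big].\tag{3.3}$$
The right side is uniformly bounded. Hence, for every $N$,
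$$\sum_{k<n}w_{k,n}K_{k+1,n}d_k\le C\sum_{k<N}w_{k,n}+C\sup_{k\ge N}\lambda_k ,$$
so the left side tends to zero uniformly. Since
$$K_{k,n}=K_{k+1,n}-\alpha_kK_{k+1,n}(I-A_{t_k}),$$
the sequence $(d_k)$ is null. Thus $(V_k)$ is null, and so is $e_k=A_{t_k}e_k+(I-A_{t_k})e_k$.

**Step 3. Proof of (a).** We have
$$D_{t_k}(z_k)\le2V_k+2e_k,\qquad|z_k-Jz_k|^2\le e_k,\qquad|G(x_k)-G(z_k)|\le C(\lambda_k+\sqrt{e_k}).$$
Apply Lemmas 2.3 and 2.4 to $(z_k)$, and use (3.3). For every $\varepsilon>0$ we obtain a function $h$ such that
$$|x_n|^2\le\eta^{-1}W_n[h]+o(1),\qquad0\le h\le C,\qquad\int h\le\varepsilon .\tag{3.4}$$
Here $o(1)$ is uniform on $X$, and $C$ is independent of $\varepsilon$. Integration proves norm convergence.

Now assume (D$_\theta$) for some $\theta>0$. The weights $\lambda_ke^{-\theta(\Lambda_n-\Lambda_k)}$ sum to at most $1/\theta$ and satisfy the hypothesis of Lemma 2.5(ii). Therefore
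$$\sum_{k<n}\lambda_ke^{-\theta(\Lambda_n-\Lambda_k)}K_{k,n}h\le Ch^*,\qquad0\le h\in L^1.\tag{3.5}$$
Split $W_n[h]$ according to whether $\Lambda_n-\Lambda_k\le Q$. These terms contribute at most $Ce^{\theta Q}h^*$, and the others have total weight at most $Ce^{-2\eta Q}$. By (3.4),
$$\limsup_n|x_n|^2\le Ce^{\theta Q}h^*+Ce^{-2\eta Q}.$$
Let $\varepsilon\to0$, using (2.1), and then let $Q\to\infty$. This proves (a).

**Step 4. Proof of (b).** Fix $0<\theta<2\eta$. Let $x_n^j$ be generated by (1.3) with the operator $F_j$ from (2.4) and the initial point
$$x_0^j=p+1_{\{|x_0-p|\le j\}}(x_0-p).$$
These data are bounded. Put $f_j=|x_0-x_0^j|^2+|g_j|^2$, so that $\|f_j\|_1\to0$. By (A1), (A2) and (2.3),
$$|x_{k+1}-x_{k+1}^j|^2\le M_k\big((1-\theta\lambda_k)|x_k-x_k^j|^2+C\lambda_k|g_j|^2\big).$$
Iterate, and absorb the initial term into the summand $k=0$. This yields
$$|x_n-x_n^j|^2\le C\sum_{k<n}\lambda_ke^{-\theta(\Lambda_n-\Lambda_k)}K_{k,n}f_j ,$$
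with $C$ independent of $n$ and $j$. Integration and part (a) give norm convergence. Under (D$_\theta$), inequality (3.5) and part (a) give
$$\limsup_n|x_n-x^*|\le C\sqrt{f_j^*}+|x_j^*-x^*| .$$
The right side tends to zero in measure as $j\to\infty$. □

The doubling condition cannot be omitted, even for linear problems.

**Theorem 3.3.** *Assume (C1)–(C3), and let $\lambda_n/t_n$ be nonincreasing. Then (1.3) converges almost everywhere for every problem with bounded data satisfying (A1)–(A3) if and only if (D) holds.*

*If (D) fails, there are an ergodic flow $\vartheta_s$ and an indicator function $f$ such that, for*
$$E=\mathbb R,\quad S(s)x=x\circ\vartheta_s,\quad\Theta=0,\quad\varphi=0,\quad Fx=x-f,\quad x_0=0,$$
*the sequence $(x_n)$ diverges almost everywhere.*

*Proof.* Sufficiency is Theorem 3.2(a). Suppose that (D) fails. There are $k_j\le n_j$ with
$$\Lambda_{n_j}-\Lambda_{k_j}\le1,\qquad\rho_{k_j}/\rho_{n_j}\to\infty.$$
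By (C1), $k_j\to\infty$. We work with indices so large that $\lambda_i\le1/2$ and $\alpha_i\ge a$.

**Step 1. Concentration of the kernels.** Choose $l_j<k_j$ and $N_j>n_j$ so that $\Lambda_{k_j}-\Lambda_{l_j}$ and $\Lambda_{N_j}-\Lambda_{n_j}$ lie in $[1,2]$. Since $\rho_n$ is nonincreasing,
$$\sum_{l_j\le i<k_j}t_i\le\frac2{\rho_{k_j}},\qquad\sum_{n_j\le i<N_j}t_i\ge\frac1{\rho_{n_j}}.$$
Choose $L_j\in[a/(4\rho_{n_j}),a/(2\rho_{n_j})]$ so that the numbers $1/L_j$ are rationally independent. Then $1/\rho_{k_j}=o(L_j)$, and in particular $t_{k_j}=o(L_j)$.

Let
$$b_{j,n}=\frac12\sum_{k_j\le i<n}\alpha_it_i$$
be the mean of $Z_{k_j,n}$. Let $n_j'\le N_j$ be the first index with $b_{j,n_j'}\ge L_j$. For $k_j\le i<n_j'$ we have $\sum_{k_j\le k<i}t_k\le2L_j/a$. Hence, by (C2), for each fixed $N$ and all large $j$,
$$t_i\le\max\{2t_{k_j},\,4L_j/(aN)\},\qquad k_j\le i<n_j'.$$
So these $t_i$ are uniformly $o(L_j)$, and $\operatorname{Var}Z_{k_j,n}=o(L_j^2)$ uniformly for $k_j\le n\le n_j'$. Also,
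$$0\le Z_{k,n}-Z_{k_j,n}\le2/\rho_{k_j},\qquad l_j\le k<k_j.$$
By Chebyshev's inequality there are $\varepsilon_j\to0$ such that
$$\Pr\{|Z_{k,n}-b_{j,n}|\le\varepsilon_jL_j\}\ge\tfrac12,\qquad l_j\le k<k_j\le n\le n_j',\tag{3.6}$$
and consecutive values of $b_{j,n}$ in this range differ by at most $\varepsilon_jL_j$. Passing to a subsequence, we may assume that $4\sum\varepsilon_j<e^{-10}/2$.

**Step 2. The flow.** On $X=(\mathbb R/\mathbb Z)^{\mathbb N}$ with Haar measure, let
$$\vartheta_s\omega=(\omega_j+s/L_j)_j,\qquad P_sh=h\circ\vartheta_s.$$
This flow is ergodic. Let $f$ be the indicator of the set where $\operatorname{dist}(\omega_j,\mathbb Z)\le2\varepsilon_j$ for some $j$. Then $J=I$, the set $\Gamma$ consists of the constants, and $x^*=\int f<e^{-10}/2$. For a fixed large $l$,
$$x_n=\sum_{k=l}^{n-1}\lambda_k\prod_{k<i<n}(1-\lambda_i)\,K_{k,n}f+o(1)$$
uniformly on $X$.

Fix $\omega$ and $j$. As $n$ runs from $k_j$ to $n_j'$, the point $\omega_j+b_{j,n}/L_j$ goes around the circle in steps of length at most $\varepsilon_j$. For some such $n$ it is within $\varepsilon_j$ of zero. By (3.6), $K_{k,n}f(\omega)\ge1/2$ for $l_j\le k<k_j$.

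Since $\Lambda_n-\Lambda_{l_j}\le5$ and $1-\lambda_i\ge e^{-2\lambda_i}$, these indices carry total weight at least $e^{-10}$. Thus
$$\limsup_nx_n\ge e^{-10}/2>x^*\quad\text{a.e.}$$
On the other hand, $x_n\to x^*$ in norm, so a subsequence converges to $x^*$ a.e. Hence $(x_n)$ diverges a.e. □

**Remark 3.4.** Let $\lambda_n=c(n+1)^{-u}$ and $t_n=(n+1)^v$, with $c>0$, $0<u\le1$ and $v\ge0$. Then (D) holds. The quantitative condition in Theorem 3.2(b) holds if $u<1$, or if $u=1$ and $2\eta c>1+v$.

Condition (D) fails for each of the choices
$$\lambda_n=\frac1{(n+2)\log(n+2)},\quad t_n=n+1,\qquad\text{and}\qquad\lambda_n=\frac1{n+1},\quad t_n=e^{\sqrt n}.$$
Both satisfy the parameter conditions of [1], and Theorem 3.3 applies to both.

**Remark 3.5.** For a one-point space $X$, Theorem 3.1 gives [1, Theorem 3.1]. The norm assertion of Theorem 3.2, which does not use (D), gives [1, Theorem 3.2] for $\lambda_n\to0$. The criterion in [1] forces $\lambda_n\to0$ unless $Fx^*=0$, and in that exceptional case norm convergence follows at once from the contraction estimate for $I-\lambda_nF$.

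We claim no novelty for norm convergence with constant modulus. We do not know whether the restriction $\theta<2\eta$ for unbounded data is optimal.

## References

1. Jiang, Q, Wang, J: Hybrid algorithms of nonexpansive semigroups for mixed equilibrium problems, variational inequalities, and fixed point problems. J. Inequal. Appl. **2014**, 174 (2014)
2. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. North-Holland, Amsterdam (2001)
3. Ceng, LC, Yao, JC: A hybrid iterative scheme for mixed equilibrium problems and fixed point problems. J. Comput. Appl. Math. **214**, 186–201 (2008)
4. Yang, P, Yao, Y, Liou, Y-C, Chen, R: Hybrid algorithms of nonexpansive semigroups for variational inequalities. J. Appl. Math. **2012**, Article ID 634927 (2012)
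5. Browder, FE: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82–90 (1967)
6. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486–491 (1992)
7. Shimizu, T, Takahashi, W: Strong convergence to common fixed points of families of nonexpansive mappings. J. Math. Anal. Appl. **211**, 71–83 (1997)
8. Suzuki, T: Common fixed points of one-parameter nonexpansive semigroups in strictly convex Banach spaces. Abstr. Appl. Anal. **2006**, Article ID 58684 (2006)
9. Aoyama, K, Kimura, Y: A note on the hybrid steepest descent methods. arXiv:1101.0881 (2011)
10. Körnlein, D: Quantitative strong convergence for the hybrid steepest descent method. arXiv:1610.00517 (2016)
11. Ogura, N, Yamada, I: Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping. Numer. Funct. Anal. Optim. **24**, 129–135 (2003)
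12. Boţ, RI, Chenchene, E, Hulett, DA: Regularized extragradient method for structured bilevel optimization in continuous and discrete time. arXiv:2608.29181 (2026)
13. Krengel, U: An example concerning the nonlinear pointwise ergodic theorem. Isr. J. Math. **58**, 193–197 (1987)
14. Wittmann, R: Hopf's ergodic theorem for nonlinear operators. Math. Ann. **289**, 239–253 (1991)
15. Shioji, N, Takahashi, W: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Am. Math. Soc. **125**, 3641–3645 (1997)
16. Dunford, N, Schwartz, JT: Linear Operators, Part I, Section VIII.7. Interscience, New York (1958)
17. Krengel, U: Ergodic Theorems. de Gruyter, Berlin (1985)
18. Bellow, A, Jones, R, Rosenblatt, J: Convergence for moving averages. Ergod. Theory Dyn. Syst. **10**, 43–62 (1990)
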